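# LOCAL CONVERGENCE OF SPARSE NONNEGATIVE MATRIX FACTORIZATION IN EVERY RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how fast proximal alternating linearized minimization, with or without manifold acceleration, converges to an exact sparse nonnegative factorization of a matrix of rank $r$. Bai, Chen and Ma obtained a linear rate under several regularity assumptions, one of which they verified only for $r=1$. We give rates for every $r$ without these assumptions. The worst-case Kurdyka–Łojasiewicz exponent is $1/2$ for $r\le2$, is $3/4$ for $r=3$, and is $1-2^{-\Theta(r^2)}$ in general. The upper bounds do not depend on the size of the matrix or on the sparsity levels. On our lower-bound instances, the algorithm has exactly the corresponding sublinear rate from a relatively open set of feasible starting points. In every rank, convergence is linear for an open dense subset of the exactly factorizable matrices, and at every infinitesimally rigid factorization.

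***Index Terms*—** Sparse NMF, Kurdyka–Łojasiewicz exponent, local convergence, infinitesimal rigidity

## 1. INTRODUCTION

Nonnegative matrix factorization (NMF) represents data as sums of a few nonnegative parts [1], and sparsity constraints keep these parts localized. For a nonzero matrix $A\in\mathbb R_+^{n\times m}$, the $\ell_0$-constrained problem is

$$\min_{Z=(X,Y)}F(Z)\triangleq f(Z)+\delta_{\mathcal C}(Z),\qquad f(Z)=\tfrac12\|XY-A\|^2. \tag{1}$$

Here $\mathcal C=\mathcal C_1\times\mathcal C_2$. The set $\mathcal C_1$ consists of the $X\in\mathbb R_+^{n\times r}$ whose $i$-th column has at most $\alpha_i$ nonzero entries for each $i$. The set $\mathcal C_2$ consists of the $Y\in\mathbb R_+^{r\times m}$ whose $i$-th row has at most $\beta_i$. The choice $\alpha_i=n$, $\beta_i=m$ gives standard NMF. We call $Z^*\in\mathcal C$ an *exact factorization* if $X^*Y^*=A$.

A standard solver for (1) is the Proximal Alternating Linearized Minimization method (PALM) [2]. Bai, Chen and Ma [3] added Newton-type steps on the current support, obtaining PALM-NA. Their Theorem 3 gives local linear convergence to an exact factorization when $r$ is the nonnegative rank of $A$. It assumes strict complementarity, a relative interior condition, and that the local solution set is a manifold. The last assumption is verified for $r=1$. The proof also uses their full-rank assumption on the iterates, which forces $\operatorname{rank}A=r$. Since $\nabla f$ vanishes at an exact factorization, strict complementarity as stated there holds only if $X^*$ and $Y^*$ have no zero entries. A remark in [3] regards this assumption as redundant, but Section 4 shows that the theorem fails without it.

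Rates of such methods are governed by the Kurdyka–Łojasiewicz (KL) exponent [4, 5]. At minimizers of smooth functions, exponent $1/2$ is equivalent to the Morse–Bott property [6]. For *unconstrained* factorization the exponent at exact solutions is known. It is $1/2$ if $r=\operatorname{rank}A$ and at most $3/4$ otherwise; see Josz and Ouyang [7], and Elhishi, Roux and d'Aspremont [8] for deeper products. These results do not cover the constraints in (1). The general estimate of D'Acunto and Kurdyka [9], applied on each support, gives the exponent $1-2^{-O((n+m)r)}$, which deteriorates with the size of the data.

On the geometric side, the closest work is that of Krone and Kubjas [10]. They introduced infinitesimal rigidity for NMF and found a locally unique factorization that is not infinitesimally rigid. Shitov [11] proved that solution sets of NMF can be arbitrary bounded semialgebraic sets, up to rational equivalence. These works concern solution sets rather than rates.

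This paper determines the worst-case KL exponent of (1) at exact factorizations of rank-$r$ matrices. The answer is exact for $r\le3$, and sharp up to the constant in front of $r^2$ in general.

| Rank | Worst-case KL exponent | Worst-case decay of $F(Z^k)$ |
|---|---|---|
| $r\le2$ | $1/2$ | linear |
| $r=3$ | $3/4$ | $k^{-2}$ |
| $r\to\infty$ | $1-2^{-\Theta(r^2)}$ | $k^{-1-2^{-\Theta(r^2)}}$ |

We also prove linear convergence in every rank under each of four conditions, the first of which contains the setting of [3, Theorem 3]. None of the proofs requires the iterates to identify the support of the limit.

**Notation.** Norms are Euclidean or Frobenius, $\mathbf 1$ is the all-ones vector, and $\partial$ is the limiting subdifferential. We write $a\lesssim b$ if $a\le Kb$ with $K$ independent of the nearby point or the iteration considered, and $a\asymp b$ if also $b\lesssim a$. We set
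$$R=R(Z)=XY-A,\qquad J_Z(U,V)=UY+XV.$$
The subspace of pairs supported in $\operatorname{supp}Z$ is $L_Z$, and $L_*=L_{Z^*}$. The cone of feasible directions at $Z^*$ is
$$\mathcal K=\{v:\ Z^*+\tau v\in\mathcal C\text{ for all small }\tau>0\}.$$
It is closed, and $\mathcal K+L_*=\mathcal K$. For $Z\in\mathcal C$ near $Z^*$ we have $Z-Z^*\in\mathcal K$ and $L_*\subset L_Z$.

## 2. THE ALGORITHM

We analyze the method of [3], with parameters $\gamma_1,\gamma_2>1$.

**Algorithm 1** (one iteration of PALM-NA)

1. Set $c_k=\gamma_1\|Y^k(Y^k)^\top\|$ and choose $W^{k+1}\in\operatorname{proj}_{\mathcal C_1}\big(X^k-c_k^{-1}\nabla_Xf(X^k,Y^k)\big)$.
2. Set $X^{k+1}=\operatorname{ManAcc}(W^{k+1})$, with $Y^k$ fixed.
3. Set $d_k=\gamma_2\|X^{k+1}(X^{k+1})^\top\|$ and choose $H^{k+1}\in\operatorname{proj}_{\mathcal C_2}\big(Y^k-d_k^{-1}\nabla_Yf(X^{k+1},Y^k)\big)$.
4. Set $Y^{k+1}=\operatorname{ManAcc}(H^{k+1})$, with $X^{k+1}$ fixed.

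We use only one property of the acceleration step.

**Definition 1** (Admissible step). *ManAcc is admissible at $Z^*$ if there is $\sigma>0$ such that, for all inputs $(W,Y)\in\mathcal C$ near $Z^*$, the output $X^+$ satisfies*
$$X^+\ge0,\qquad \operatorname{supp}X^+\subset\operatorname{supp}W,\qquad f(W,Y)-f(X^+,Y)\ge\sigma\|X^+-W\|^2, \tag{2}$$
*and the same holds for the second block.*

The choice $X^+=W$, which is PALM, is always admissible. In [3], ManAcc is a trust-region step computed by truncated conjugate gradients, with a radius that keeps the point on its support manifold.

**Proposition 1.** *If $\operatorname{rank}A=r$, any bounded number of these trust-region steps is admissible at every exact factorization.*

If $\operatorname{rank}A<r$, admissibility can be enforced by rejecting steps that violate (2). From now on, a *run* is a sequence generated by Algorithm 1 with a step that is admissible at the factorization under discussion.

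## 3. THEORETICAL RESULTS

We first give rates that hold at all exact factorizations, and then conditions for a linear rate. Proofs are in Section 7.

Recall that $F$ has KL exponent $\theta$ at an exact factorization $Z^*$ if $\operatorname{dist}(0,\partial F(Z))\gtrsim F(Z)^\theta$ for $Z\in\mathcal C$ near $Z^*$. We prove a stronger inequality, which involves only the nonzero entries of $Z$.

**Definition 2** (Order). *Let $g(Z)$ be the norm of the projection of $\nabla f(Z)$ onto $L_Z$. An exact factorization $Z^*$ has order $\nu\ge1$ if*
$$g(Z)\gtrsim\|R(Z)\|^{2-1/\nu}\qquad\text{for all }Z\in\mathcal C\text{ near }Z^*. \tag{3}$$

Regular normals to $\mathcal C$ at points near $Z$ vanish on $\operatorname{supp}Z$, and hence so do limiting normals at $Z$. Therefore $\operatorname{dist}(0,\partial F(Z))\ge g(Z)$, and order $\nu$ implies KL exponent $1-\frac1{2\nu}$. Order $\nu$ also implies every larger order.

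### 3.1. Rates at every exact factorization

**Theorem 1.** *Let $n$, $m$ and the sparsity levels be arbitrary, and let $Z^*$ be an exact factorization. If $\operatorname{rank}A=r$, then $Z^*$ has order*
$$\nu=1\ \text{ for }r\le2,\qquad \nu=2\ \text{ for }r=3,\qquad \nu=6^{3r^2}\ \text{ for every }r.$$
*If $\operatorname{rank}A<r$, then $Z^*$ has order $9^{\,r^22^{r+2}}$.*

Rank and nonnegative rank agree for matrices of rank at most two [12]. So for $r\le3$, the condition $\operatorname{rank}A=r$ is automatic when $r$ is the nonnegative rank, as in [3].

**Theorem 2.** *Let $Z^*$ have order $\nu$, and let $\epsilon>0$. Every run that has a feasible iterate sufficiently close to $Z^*$ stays within distance $\epsilon$ of $Z^*$ from then on, and converges to an exact factorization $Z^\infty$. Moreover:*

*(i) If $\nu=1$, there is $\rho<1$ such that $F(Z^{k+1})\le\rho F(Z^k)$ for large $k$, and $\|Z^k-Z^\infty\|=O(\rho^{k/2})$.*

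*(ii) If $\nu>1$, then $F(Z^k)=O(k^{-\nu/(\nu-1)})$ and $\|Z^k-Z^\infty\|=O(k^{-1/(2\nu-2)})$.*

*In particular, a run that has $Z^*$ as an accumulation point converges to $Z^*$ at these rates.*

Theorem 2 adapts the standard argument of [4]. The main work is in Theorem 1, whose proof has the following plan. When $\operatorname{rank}A=r$, exact factorizations have the form $(X^*Q,Q^{-1}Y^*)$; see [13]. We show that the inequality (3) can likewise be reduced to the $r\times r$ equation $QP=I$, with each column of $Q$ and each row of $P$ confined to a subspace. Treating the residual as an independent multiplier then gives a cubic polynomial in at most $3r^2$ variables. For $r=3$, the off-diagonal equations form a hexagon and can be transformed into monomials of degree at most two. This step is an algebraic counterpart of the study of nested triangles in [14].

### 3.2. Linear convergence in every rank

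The next definition is that of [10] when there are no sparsity constraints. Sparsity constraints shrink $\mathcal K$ and make it easier to satisfy.

**Definition 3** (Infinitesimal rigidity). *An exact factorization $Z^*$ of a rank-$r$ matrix is infinitesimally rigid if $(X^*D,-DY^*)\in\mathcal K$ only for diagonal matrices $D$.*

**Theorem 3.** *An exact factorization $Z^*$ has order $1$, so that Theorem 2(i) applies, in each of the following cases.*

*(a) $\operatorname{rank}A=r$, and at least one of $X^*$, $Y^*$ is entrywise positive.*

*(b) $\operatorname{rank}A=r$ and $Z^*$ is infinitesimally rigid. This holds in particular if each of the inequalities $X^*w\ge0$ and $(Y^*)^\top w\ge0$ implies $\mathbf 1^\top w\ge\|w\|$.*

*(c) $A\in\mathcal A^\circ$, where $\mathcal A^\circ$ is a certain relatively open, dense, semialgebraic subset of $\mathcal A=\{XY:(X,Y)\in\mathcal C\}$. The exceptional set $\mathcal A\setminus\mathcal A^\circ$ has smaller dimension than $\mathcal A$.*

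*(d) $Z^*$ has a prescribed support that meets all sparsity bounds with equality, its nonzero entries avoid a certain Lebesgue null set, and $A=X^*Y^*$.*

The implication in (b) is part of the sufficiently scattered condition of [15]. Case (c) covers all exact factorizations of $A$. Its genericity is relative to $\mathcal A$, which is itself a null set when $r<\min(n,m)$. Cases (c) and (d) adapt the Sard and constant-rank arguments of [6, 7] to the constraints in (1).

## 4. WORST-CASE INSTANCES

We now show that the exceptional instances exist and that the algorithm is slow on them.

**Theorem 4.** *Consider either of the following cases.*

*(a) $r\ge3$ and $\nu=2$.*

*(b) $r\ge70$ and $\nu=2^{h^2}$, where $h=\lfloor(r-2)/68\rfloor$.*

*There is an instance of (1) with $\operatorname{rank}A=r$ and an exact factorization $Z^*$ with the following properties.*

*(i) The exact factorizations near $Z^*$ are its rescalings $(X^*\Delta,\Delta^{-1}Y^*)$, with $\Delta$ diagonal.*

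*(ii) The least KL exponent of $F$ at $Z^*$ is $1-\frac1{2\nu}$.*

*(iii) There is a relatively open subset of $\mathcal C$, with $Z^*$ in its closure, from which every run satisfies*
$$F(Z^k)\asymp k^{-\nu/(\nu-1)},\qquad \|Z^k-Z^\infty\|\asymp k^{-1/(2\nu-2)}.$$

*In case (b), $A$ is a positive square matrix of size $2r^2-r$. The conclusions then hold for all sparsity levels at which $Z^*$ is feasible, including standard NMF.*

**Corollary 1.** *Let $\theta_r$ be the supremum of the least KL exponent over all exact factorizations in all instances of (1) with $\operatorname{rank}A=r$. Then*
$$\theta_1=\theta_2=\tfrac12,\qquad\theta_3=\tfrac34,\qquad\theta_r=1-2^{-\Theta(r^2)}.$$
*Local linear convergence holds at all these factorizations if and only if $r\le2$.*

This follows from Theorems 1, 2 and 4. An exponent below $1/2$ is ruled out by the points $((1+\tau)X^*,Y^*)$, at which $F\asymp\tau^2$ and $\operatorname{dist}(0,\partial F)\lesssim|\tau|$.

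The instance for $r=3$ is

$$A=\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix},\qquad X^*=Y^*=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix},\qquad\alpha_i=\beta_i=2. \tag{4}$$

Along the runs in (iii), the factors have uniformly full rank, and $r$ is the nonnegative rank of $A$. The local solution set is a manifold by (i). Also $\partial F(Z^\infty)=L_*^\perp$ contains $0$ in its relative interior. Thus all hypotheses of [3, Theorem 3] hold except strict complementarity, and yet $F(Z^k)\asymp k^{-2}$. The reason is that the kernel of $J_{Z^*}$ on $L_*$ has dimension four, while the solution manifold has dimension three.

Case (b) uses repeated squaring, the classical source of large Łojasiewicz exponents (see [16]). The difficulty is to fit a number of squarings proportional to $r^2$ into one product of $r\times r$ matrices, using only nonnegativity constraints.

## 5. CONCLUSION

Near an exact sparse nonnegative factorization, PALM and PALM-NA obey a rate whose exponent depends only on the inner dimension. For matrices of rank $r$, the rate is always linear exactly when $r\le2$, and it is generically linear for every $r$. The worst-case KL exponent is $3/4$ for $r=3$ and $1-2^{-\Theta(r^2)}$ in general. We have not determined $\theta_r$ for any $r\ge4$, nor whether the bound for $\operatorname{rank}A<r$ can be made singly exponential.

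## 7. APPENDIX

We write $f_k=f(Z^k)$. The definition of $g$ gives

$$g(Z)\,\|v\|\ge\langle R,J_Zv\rangle\qquad\text{for all }v\in L_Z. \tag{5}$$

### 7.1. Convergence rates

**Proof of Proposition 1.** On the support of $W$, the function $q(\eta)=f(W+\eta,Y)$ is a strongly convex quadratic with Hessian form $\|\eta Y\|^2$. Let $\eta^j$ be the conjugate gradient iterates, with $\eta^0=0$. Put $r_j=\nabla q(\eta^j)$ and $s_j=\eta^{j+1}-\eta^j$. Then $r_j\perp s_i$ for $i<j$, and $\langle r_j,s_j\rangle\le0$.

The truncated method returns $\eta=\eta^j+\tau s_j$ for some $j$ and some $\tau\in[0,1]$. Since $\nabla q(\eta)=(1-\tau)r_j+\tau r_{j+1}$, we have $\langle\nabla q(\eta),\eta\rangle=\tau(1-\tau)\langle r_j,s_j\rangle\le0$. Hence
$$q(0)-q(\eta)=-\langle\nabla q(\eta),\eta\rangle+\tfrac12\|\eta Y\|^2\ge\tfrac12\lambda_{\min}(YY^\top)\|\eta\|^2.$$
The eigenvalue is bounded away from zero near $Y^*$. A rejected step satisfies (2) trivially. By Cauchy–Schwarz, taking up to $N$ steps divides $\sigma$ by at most $N$. The second block is symmetric. ∎

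**Lemma 1.** *Let $Z^*$ be an exact factorization. There is $K$ such that, whenever $Z^k\in\mathcal C$ is near $Z^*$,*
$$\|Z^{k+1}-Z^k\|^2+g(Z^{k+1})^2\le K(f_k-f_{k+1}). \tag{6}$$

*Proof.* Since $A\ne0$, both $X^*$ and $Y^*$ are nonzero. Comparing $W^{k+1}$ with $X^k$ in the projection problem gives
$$f(Z^k)-f(W^{k+1},Y^k)\ge\tfrac12(\gamma_1-1)\|Y^k(Y^k)^\top\|\,\|W^{k+1}-X^k\|^2.$$
As $f_k$ is small, $W^{k+1}$ is near $X^*$ and (2) applies. Continuing in this way, each of the four substeps stays near $Z^*$ and decreases $f$ by at least a fixed multiple of its squared length. This bounds the first term of (6).

A projection onto $\mathcal C_1$ agrees with the projected matrix on its own support. Thus
$$\nabla_Xf(Z^k)=c_k(X^k-W^{k+1})\quad\text{on }\operatorname{supp}W^{k+1}\supset\operatorname{supp}X^{k+1}.$$
Likewise, $\nabla_Yf(X^{k+1},Y^k)=d_k(Y^k-H^{k+1})$ on $\operatorname{supp}Y^{k+1}$. Since $\nabla f$ is locally Lipschitz, $g(Z^{k+1})$ is at most a constant times the sum of the four step lengths. ∎

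**Proof of Theorem 2.** Shrink $\epsilon$ so that (3) and (6) hold within distance $2\epsilon$ of $Z^*$. Renumber so that $Z^0$ is the close iterate, with $f_0\le1$ and $Kf_0\le\epsilon^2$. If some $f_k$ vanishes, the run is constant from then on by (6). Otherwise, up to and including the first step that leaves the $\epsilon$-ball,
$$f_{k+1}^{1+\kappa}\le K'(f_k-f_{k+1}),\qquad\kappa=1-1/\nu.$$

If $\nu=1$, then $f_{k+1}\le\rho f_k$ with $\rho=K'/(1+K')$. By (6), the $k$-th step has length at most $(Kf_0\rho^k)^{1/2}$.

Let $\nu>1$. If $f_k\le2f_{k+1}$, then
$$f_{k+1}^{-\kappa}-f_k^{-\kappa}\ge\kappa f_k^{-1-\kappa}(f_k-f_{k+1})\ge\kappa2^{-1-\kappa}/K'.$$
If $f_k>2f_{k+1}$, the same difference is at least $2^\kappa-1$. Hence $f_k\le\min\{f_0,K''k^{-1/\kappa}\}$, with $K''$ independent of $Z^0$. By (6) and Cauchy–Schwarz, the steps with indices in $[k,2k)$ have total length at most
$$(Kkf_k)^{1/2}\lesssim\min\{(kf_0)^{1/2},\ k^{-1/(2\nu-2)}\}.$$
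These bounds are summable over $k=1,2,4,\dots$.

In both cases, the bound on the total length tends to zero with $f_0$. So the run never leaves the ball if $Z^0$ is close enough to $Z^*$. Summing the tails gives the stated rates. The last assertion follows because $\epsilon$ is arbitrary. ∎

### 7.2. Upper bounds on the order

We use the following theorem of D'Acunto and Kurdyka [9]. If $\Phi$ is a real polynomial of degree at most $d$ in $N$ variables, where $d\ge2$, and $\Phi(u_0)=0$, then

$$\|\nabla\Phi\|\gtrsim|\Phi|^{\,1-1/(d(3d-3)^{N-1})}\qquad\text{near }u_0. \tag{7}$$

There are finitely many supports. So to prove (3), it suffices to fix a coordinate subspace $L=L^X\times L^Y$ containing $L_*$ and show that

$$\|\nabla(f|_L)(Z)\|\gtrsim\|R\|^{2-1/\nu}\qquad\text{for }Z\in L\text{ near }Z^*. \tag{8}$$

#### 7.2.1. Reduction to $r\times r$ matrices

Assume $\operatorname{rank}A=r$, so that $X^*$ and $Y^*$ have rank $r$. Define
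$$\mathcal U=\{Q:X^*Q\in L^X\},\qquad\mathcal V=\{P:PY^*\in L^Y\},\qquad M(Q,P)=QP-I\ \text{ on }\mathcal U\times\mathcal V.$$
Membership in $\mathcal U$ means that each column $q_l$ lies in a subspace $U_l$ containing $e_l$. Membership in $\mathcal V$ means that each row $p_k$ lies in a subspace $V_k$ containing $e_k^\top$.

Let $\mu$ be an analytic map that vanishes at a base point. We say that $\mu$ has property $(G_\nu)$ if, for every $\varepsilon>0$, near the base point,

$$\langle\lambda,\mu\rangle\ge\varepsilon\|\lambda\|\|\mu\|\quad\Longrightarrow\quad\|d\mu^\top\lambda\|\gtrsim\|\lambda\|\,\|\mu\|^{1-1/\nu}. \tag{9}$$

The neighborhood and the constant may depend on $\varepsilon$, but not on $\lambda$. A submersion has $(G_1)$.

**Lemma 2.** *If $M$ has $(G_\nu)$ at $(I,I)$, then (8) holds.*

*Proof.* Decompose
$$X=X^*Q+X',\qquad Y=PY^*+Y',$$
with $(Q,P)\in\mathcal U\times\mathcal V$, $X'\perp X^*\mathcal U$ and $Y'\perp\mathcal VY^*$. Then $(X',Y')\in L$, and $(Q,P)\to(I,I)$ as $Z\to Z^*$.

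Let $\Pi$ project onto the orthogonal complement of the column space of $X^*$. Then $\Pi R=\Pi X'Y$. Since $Y$ is near the full-rank matrix $Y^*$, we get $\|\Pi X'\|\lesssim\|R\|$. By the definition of $\mathcal U$, the map $X'\mapsto\Pi X'$ is injective on $L^X\cap(X^*\mathcal U)^\perp$. Hence $\|X'\|\lesssim\|R\|$, and symmetrically $\|Y'\|\lesssim\|R\|$. The identity
$$R=X^*MY^*+J_Z(X',Y')-X'Y'$$
then gives $\|M\|\lesssim\|R\|$. With $\Lambda=(X^*)^\top R(Y^*)^\top$, it also gives
$$\|R\|^2=\langle\Lambda,M\rangle+\langle R,J_Z(X',Y')\rangle+O(\|R\|^3).$$
So one of the two inner products is at least $\|R\|^2/3$.

If it is the second, differentiating $f$ along $(X',Y')$ gives $\|\nabla(f|_L)\|\gtrsim\|R\|$, which implies (8).

If it is the first, then $\|\Lambda\|\asymp\|M\|\asymp\|R\|$, and the premise of (9) holds with a fixed $\varepsilon$. For $\xi=(\dot Q,\dot P)\in\mathcal U\times\mathcal V$, the direction $v=(X^*\dot Q,\dot PY^*)$ lies in $L$, and
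$$J_Zv=X^*(dM\,\xi)Y^*+O(\|R\|\|\xi\|).$$
Pairing with $R$ and using (9) yields
$$\|R\|^{2-1/\nu}\lesssim\|dM^\top\Lambda\|\lesssim\|\nabla(f|_L)\|+\|R\|^2.$$
Near $Z^*$, the last term is absorbed by the left side. ∎

**Lemma 3.** *$M$ has $(G_\nu)$ with $\nu=6^{3r^2}$.*

*Proof.* The polynomial $\Phi(Q,P,\Lambda)=\langle\Lambda,QP-I\rangle$ on $\mathcal U\times\mathcal V\times\mathbb R^{r\times r}$ is a cubic in at most $3r^2$ variables. It vanishes at $(I,I,\Lambda)$ for every $\Lambda$. By (7) and compactness of the unit sphere,
$$\|dM^\top\Lambda\|+\|M\|\ge\|\nabla\Phi\|\gtrsim|\langle\Lambda,M\rangle|^{1-1/\nu}$$
for all $\|\Lambda\|=1$ and all $(Q,P)$ near $(I,I)$. Under the premise of (9), the right side is at least $(\varepsilon\|M\|)^{1-1/\nu}$. This absorbs the term $\|M\|$ on the left. ∎

#### 7.2.2. Ranks one, two and three

Ideals are taken in the ring of real analytic germs at the base point. A *unit* is a germ that does not vanish there.

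**Lemma 4.** *Suppose that, in some analytic coordinates, the ideal generated by the components of $\mu$ is generated by monomials of degree one or two. Then $\mu$ has $(G_2)$. If all these monomials have degree one, then $\mu$ has $(G_1)$.*

*Proof.* Property (9) is invariant under changes of coordinates. It also depends only on the ideal. Indeed, let $\mu=B\mu'$ and $\mu'=B'\mu$ with analytic matrices $B,B'$, so that $\|\mu\|\asymp\|\mu'\|$. Suppose $\mu\ne0$ and $\lambda$ satisfies the premise of (9). Then $\lambda'=B^\top\lambda$ has $\langle\lambda',\mu'\rangle=\langle\lambda,\mu\rangle$. Hence $\|\lambda'\|\asymp\|\lambda\|$, and $\lambda'$ satisfies the premise for $\mu'$ with another fixed $\varepsilon$. Finally,
$$d\mu^\top\lambda=d\mu'^\top\lambda'+O(\|\lambda\|\|\mu\|),$$
so (9) passes from $\mu'$ to $\mu$.

We may therefore take the components of $\mu$ to be monomials in coordinates $\tau_i$, none dividing another. If all are linear, $\mu$ is a submersion. In general, fix $\delta>0$ and a point with $0<\varrho=\|\mu\|\le1$. Let $\chi$ be the projection of $\mathbb R$ onto $[-\frac12,\frac12]$. Define a direction $\xi$ by $\xi_i=\tau_i$ if $\tau_i$ is a component of $\mu$ or if $\tau_i=0$, and otherwise by
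$$\xi_i=\big(\tfrac12-\chi(\delta\ell_i)\big)\tau_i,\qquad\ell_i=\log\big(|\tau_i|/\sqrt\varrho\big).$$
In the latter case, $\xi_i=0$ once $\ell_i\ge1/(2\delta)$. So $|\xi_i|\le e^{1/(2\delta)}\sqrt\varrho$ for all $i$.

For a linear component, or a quadratic component that vanishes at the point, the derivative along $\xi$ equals the value. For any other component $\tau_i\tau_j$, put $s=|\tau_i\tau_j|/\varrho\in(0,1]$. Since $\chi$ is odd and 1-Lipschitz, the derivative differs from the value by
$$|\chi(\delta\ell_i)+\chi(\delta\ell_j)|\,|\tau_i\tau_j|\le\delta|\ell_i+\ell_j|\,s\varrho=\delta\varrho\,s|\log s|\le\delta\varrho.$$
Choose $\delta$ so that $\|d\mu\,\xi-\mu\|\le\varepsilon\varrho/2$. The premise of (9) then gives $\langle d\mu^\top\lambda,\xi\rangle\ge\varepsilon\|\lambda\|\varrho/2$. Since $\|\xi\|\lesssim\sqrt\varrho$, property $(G_2)$ follows. ∎

**Lemma 5.** *In suitable analytic coordinates, the ideal of $M$ is generated by monomials of degree one if $r\le2$, and of degree at most two if $r=3$.*

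*Proof.* Since $PQ-I=Q^{-1}MQ$, the ideal is generated by the functions $p_kq_k-1$ and $p_kq_l$ for $k\ne l$. Normalize $\hat q_l=q_l/Q_{ll}$ and $\hat p_k=p_k/P_{kk}$. As coordinates, take the $Q_{ll}-1$, the $P_{kk}-1$, and linear coordinates of the vectors $\hat q_l-e_l$ and $\hat p_k-e_k^\top$.

The function $p_kq_k-1$ can replace the coordinate $P_{kk}-1$. Up to units, the remaining generators are the functions $\hat p_k\hat q_l$ with $k\ne l$. They involve only the normalized vectors, and their linear parts are $(\hat p_k)_l+(\hat q_l)_k$.

For $r=1$ there are no such generators. For $r=2$ they are two linear forms, possibly zero, in disjoint sets of variables. This settles $r\le2$.

For $r=3$, view them as the edges of the hexagon with consecutive vertices
$$\hat q_1,\ \hat p_2,\ \hat q_3,\ \hat p_1,\ \hat q_2,\ \hat p_3.$$
Suppose an edge $\hat p_k\hat q_l$ has an endpoint whose subspace has dimension three, say $U_l=\mathbb R^3$. Then $(\hat q_l)_k$ is a coordinate that occurs in the linear part of no other edge. Replace it by the edge function. Doing this once for every such edge is a valid change of coordinates.

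Every remaining edge joins vertices whose subspaces have dimension at most two. Such a vertex carries at most one coordinate $t_i$, which has not been changed. The edge function is therefore
$$at_i+bt_j+ct_it_j,$$
where terms containing an absent coordinate are omitted. If $ab=0$, it is zero or a unit times one of $t_i$, $t_j$, $t_it_j$. If $ab\ne0$, call the edge a *link*. A link is a unit times $t_j-\varphi(t_i)$, where $\varphi(t)=-at/(b+ct)$ is an invertible Möbius map fixing zero.

If not all six edges are links, the links form disjoint paths; we count isolated vertices as paths. On each path that carries coordinates, use the first coordinate $\tau$ and the link functions as new coordinates. Modulo the links, every $t_i$ on that path is a unit times $\tau$. So every other remaining edge is, modulo the links, zero or a unit times a monomial of degree at most two.

If all six edges are links, treat five of them in this way. Modulo these five, the sixth is a unit times $\tau-\varphi(\tau)$, where $\varphi$ is a composition of Möbius maps fixing zero. Write $\varphi(\tau)=\tau/(b+c\tau)$ with $b\ne0$. The sixth generator is then a unit times $(b-1)\tau+c\tau^2$. This is zero, or a unit times $\tau$ or $\tau^2$. ∎

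**Proof of Theorem 1.** For $\operatorname{rank}A=r$, combine Lemmas 2–5.

Now let the rank be arbitrary, and fix $L$. Partition the rows of $X$ into at most $2^r$ groups according to their support pattern in $L^X$. For a group $G$, fix a subspace $W_G\subset\mathbb R^{|G|}$ of dimension $\min\{|G|,2r\}$ that contains the columns of the block $X_G^*$. For any $X\in L^X$, some orthogonal map of $\mathbb R^{|G|}$ fixes the columns of $X^*_G$ and sends those of $X_G$ into $W_G$. These maps form a block diagonal matrix $O$ with $OX^*=X^*$, and hence $OA=A$. Treat the columns of $Y$ in the same way to obtain $O'$.

The map $(X,Y)\mapsto(OX,YO')$ is an isometry of $L$ that fixes $Z^*$ and preserves $f$. It therefore preserves both sides of (8). It sends the given point into a fixed subspace $L'\subset L$ that contains $Z^*$ and has dimension $N\le r^22^{r+2}$. On $L'$, inequality (7) with $d=4$ gives
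$$\|\nabla(f|_L)\|\ge\|\nabla(f|_{L'})\|\gtrsim f^{\,1-1/(4\cdot9^{N-1})}.$$
This implies (8) with $\nu=9^N$. ∎

### 7.3. A criterion for slow convergence

Let $\operatorname{rank}A=r$, and let $\nu\ge2$ be an even integer. We say that $Z^*$ has a *valley of order $\nu$* if there are analytic curves $Q(t),P(t)$ with $Q(0)=P(0)=I$, and a matrix $M_0$, such that:

- **(V1)** $(X^*Q(t),P(t)Y^*)\in L_*$, the matrix $Q'(0)$ is not diagonal, and $Q(t)P(t)=I+t^\nu M_0+O(t^{\nu+1})$.
- **(V2)** If $(X^*D,EY^*)\in\mathcal K$, $s\ge0$ and $D+E+sM_0=0$, then $s=0$ and $D$ is a diagonal matrix plus a multiple of $Q'(0)$.

The proof below splits a point into a slow component along a manifold and a normal component. This is in the spirit of the ravines used for smooth problems in [17].

**Lemma 6.** *If $Z^*$ has a valley of order $\nu$, then conclusions (i)–(iii) of Theorem 4 hold.*

*Proof.* **Growth.** For diagonal $\Delta$ near $I$, put
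$$\Gamma(t,\Delta)=(X^*Q(t)\Delta,\ \Delta^{-1}P(t)Y^*).$$
By (V1), $P'(0)=-Q'(0)$, and $\Gamma$ parametrizes a manifold $\mathcal N\subset L_*$ near $Z^*$. Its tangent space at $Z^*$ consists of the pairs $(X^*D,-DY^*)$, where $D$ is a diagonal matrix plus a multiple of $Q'(0)$.

For $Z\in\mathcal C$ near $Z^*$, let $\bar Z=\Gamma(t,\Delta)$ be the nearest point of $\mathcal N$. Then $t=t(Z)$ is smooth. The vector $w=Z-\bar Z$ lies in $\mathcal K\cap L_Z$ and is normal to $\mathcal N$ at $\bar Z$. With $\bar R(t)=R(\bar Z)$, we have

$$R=\bar R(t)+J_Zw+O(\|w\|^2),\qquad\bar R(t)=t^\nu X^*M_0Y^*+O(t^{\nu+1}). \tag{10}$$

We claim that

$$\|R\|\asymp\|w\|+t^\nu. \tag{11}$$

The upper bound is clear. Suppose the lower bound fails along a sequence $Z\to Z^*$. Divide (10) by $\|w\|+t^\nu$ and pass to a subsequence. This gives $v\in\mathcal K$ normal to $\mathcal N$ at $Z^*$, and $s\ge0$, with
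$$\|v\|+s=1,\qquad J_{Z^*}v+sX^*M_0Y^*=0.$$
Project this equation onto the complements of the column space of $X^*$ and of the row space of $Y^*$. It follows that $v=(X^*D,EY^*)$ for some $D,E$, and then that $D+E+sM_0=0$. By (V2), $s=0$ and $v$ is tangent to $\mathcal N$. So $v=0$, a contradiction. This proves (11), and (i) follows.

**The exponent.** Take $v=w+(t/\nu)\,\partial_t\Gamma(t,\Delta)\in L_Z$. We have $J_Z\partial_t\Gamma=\bar R'(t)+O(\|w\|)$ and $(t/\nu)\bar R'(t)=\bar R(t)+O(t^{\nu+1})$. By (10) and (11),
$$J_Zv=R+o(\|R\|),\qquad\|v\|\lesssim\|R\|^{1/\nu}.$$
So $Z^*$ has order $\nu$, by (5).

For the converse, let $Z_\tau=\Gamma(\tau,I)$ with $\tau>0$ small. Let $Z$ minimize $F+K_0\tau^{2\nu-2}\|\cdot-Z_\tau\|^2$. Since $F(Z_\tau)\lesssim\tau^{2\nu}$, we have $\|Z-Z_\tau\|\lesssim\tau/\sqrt{K_0}$. For a large fixed $K_0$, this gives $t(Z)\ge\tau/2$, so $F(Z)\gtrsim\tau^{2\nu}$. Optimality gives $\operatorname{dist}(0,\partial F(Z))\lesssim\tau^{2\nu-1}$. Letting $\tau\to0$ excludes every exponent below $1-\frac1{2\nu}$. This proves (ii).

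**An invariant region.** Choose $b$ such that $16f(\bar Z)\le bt^{2\nu}$ near $Z^*$. If $f(Z)\ge bt^{2\nu}$, then $\|\bar R\|\le\|R\|/4$, and (5) with $v=w$ gives $g(Z)^2\gtrsim f(Z)$. Write $t_k=t(Z^k)$. By (6), there is $\rho<1$ such that, near $Z^*$,

$$f_{k+1}\ge b\,t_{k+1}^{2\nu}\quad\Longrightarrow\quad f_{k+1}\le\rho f_k. \tag{12}$$

Let $\mathcal G$ be the set of feasible points near $Z^*$ with $t>0$ and $f<bt^{2\nu}$. It is relatively open in $\mathcal C$ and contains the points $Z_\tau$. Start a run in $\mathcal G$ sufficiently close to $Z^*$. By Theorem 2, it stays in as small a neighborhood of $Z^*$ as we wish.

If $Z^k\in\mathcal G$, then (6) gives $|t_{k+1}-t_k|\lesssim t_k^\nu$. As $\nu\ge2$ and $t_k$ is small, $t_{k+1}>0$ and $t_{k+1}^{2\nu}\ge\rho t_k^{2\nu}$. If $Z^{k+1}$ were outside $\mathcal G$, (12) would give
$$b\,t_{k+1}^{2\nu}\le f_{k+1}\le\rho f_k<\rho b\,t_k^{2\nu}\le b\,t_{k+1}^{2\nu},$$
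which is impossible. So the run stays in $\mathcal G$. Consequently $f_k\asymp t_k^{2\nu}$, $t_k\to0$ and $t_{k+1}/t_k\to1$.

**The rate.** By (6) and Cauchy–Schwarz, $|t_j-t_k|\lesssim\sqrt j\,t_k^\nu$ for $j>k$. Let $k_i$ be the first index with $t_{k_i}\le2^{-i}$. For large $i$ we have $t_{k_i}\ge\frac34 2^{-i}$, and hence
$$2^{-i-2}\le t_{k_i}-t_{k_{i+1}}\lesssim\sqrt{k_{i+1}}\;2^{-i\nu}.$$
Thus $k_{i+1}\gtrsim2^{i(2\nu-2)}$. Given a large $k$, choose $i$ with $2^{-i-2}<t_k\le2^{-i-1}$. Then $k\ge k_{i+1}$, so $t_k\gtrsim k^{-1/(2\nu-2)}$.

This gives the lower bound on $f_k$. Since $t(Z^\infty)=0$, we also have $\|Z^k-Z^\infty\|\gtrsim t_k$. Theorem 2 supplies the matching upper bounds. ∎

### 7.4. Linear convergence

**Proof of Theorem 3.** *(a)* If $Y^*>0$, then $\mathcal V=\mathbb R^{r\times r}$ for every $L\supset L_*$. So $M$ is a submersion and Lemma 2 applies. The case $X^*>0$ is symmetric.

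*(b)* Let $\mathcal N$ be the manifold of rescalings of $Z^*$. For $Z\in\mathcal C$ near $Z^*$, let $w\in\mathcal K\cap L_Z$ be the difference between $Z$ and its nearest point in $\mathcal N$. Then $R=J_Zw+O(\|w\|^2)$.

If $\|w\|\lesssim\|R\|$ failed, a limit of $w/\|w\|$ would be a unit vector in $\mathcal K\cap\ker J_{Z^*}$ normal to $\mathcal N$. The kernel consists of the pairs $(X^*D,-DY^*)$, so this contradicts rigidity. Hence $\|w\|\lesssim\|R\|$, and (5) with $v=w$ gives order $1$.

For the sufficient condition, let $(X^*D,-DY^*)\in\mathcal K$. After subtracting a diagonal matrix, we may assume that $D$ has zero diagonal. Let $d_l$ be its $l$-th column. For small $\tau>0$ we have $X^*(e_l+\tau d_l)\ge0$, so
$$(1+\tau\mathbf 1^\top d_l)^2\ge1+\tau^2\|d_l\|^2.$$
Thus $\mathbf 1^\top d_l\ge0$, with equality only if $d_l=0$. The same argument for $Y^*$ shows that all row sums of $D$ are nonpositive. So all column sums vanish, and $D=0$.

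*(c) and (d).* We first show that the following condition gives order $1$: there is a smooth embedded manifold $\Sigma$ such that

$$XY\in\Sigma\ \text{ for all }Z\in\mathcal C\text{ near }Z^*,\qquad J_{Z^*}L_*=T_A\Sigma. \tag{13}$$

Indeed, $R$ is then within $O(\|R\|^2)$ of $T_A\Sigma$. So there is $v\in L_*\subset L_Z$ with $\|v\|\lesssim\|R\|$ and $J_Zv=R+o(\|R\|)$, and (5) applies.

In case (d), $\mathcal C$ coincides with $L_*$ near $Z^*$. Outside a proper algebraic subset of $L_*$, the rank of $J_Z|_{L_*}$ is maximal, hence locally constant. The constant rank theorem gives (13).

In case (c), take a finite stratification of $\mathcal A$ into smooth semialgebraic manifolds that satisfies the frontier condition [18, Ch. 9]. The strata that do not lie in the closure of another stratum are open in $\mathcal A$, and their union is dense. Let $\Sigma$ be one of them.

For each support, the feasible points that have this support and satisfy $XY\in\Sigma$ form an open subset of a coordinate subspace. By the semialgebraic Sard theorem [18, Ch. 9], the critical values of the product map from this set to $\Sigma$ form a semialgebraic set of dimension less than $\dim\Sigma$. Remove the closures of these finitely many sets from $\Sigma$, and let $\mathcal A^\circ$ be the union of what remains over all such $\Sigma$.

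The set $\mathcal A^\circ$ is semialgebraic, open and dense in $\mathcal A$, so its complement has smaller dimension. By construction, (13) holds at every exact factorization of every $A\in\mathcal A^\circ$. ∎

### 7.5. Construction of the instances

By Lemma 6, it suffices to construct valleys of the stated orders.

**Proof of Theorem 4(a).** Let $S$ be the $3\times3$ cyclic shift, so that $X^*=Y^*=S+S^2$ in (4). Put $D_0=S-S^2$, $Q(t)=I+tD_0$ and $P(t)=I-tD_0$. The matrix $X^*D_0=D_0Y^*=S^2-S$ has zero diagonal, and
$$Q(t)P(t)=I+t^2M_0,\qquad M_0=2I-S-S^2.$$
So (V1) holds with $\nu=2$.

All sparsity bounds are attained, so $\mathcal K=L_*$. Thus $(X^*D,EY^*)\in\mathcal K$ means that the off-diagonal entries sum to zero in each column of $D$ and in each row of $E$. Summing the off-diagonal entries of $D+E+sM_0=0$ gives $s=0$. The off-diagonal part of $D=-E$ then has zero row and column sums, so it is a multiple of $D_0$. This is (V2).

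For $r>3$, take the direct sum of both factors with $I_{r-3}$, and give the new columns and rows sparsity level one. Then $(X^*D,EY^*)\in\mathcal K$ forces $D$ and $E$ to be block diagonal with diagonal second blocks, and the same argument applies. ∎

**Proof of Theorem 4(b).** Let $p=h^2$ and $\nu=2^p$.

**Step 1: $p$ squarings in one matrix square.** Work with matrices of size $4h$, indexed from zero. Let $N$ be the upper shift and $G=\operatorname{diag}(2^i)$. For $\omega=(a,b)$, put $B_\omega=G^bN^a$. Its nonzero entries are $2^{ib}$, in the positions $(i,i+a)$. By the Vandermonde determinant, the matrices $B_\omega$ with $0\le a,b\le2h-2$ are linearly independent. Also
$$B_{(a,b)}B_{(a',b')}=2^{ab'}B_{(a+a',\,b+b')}.$$

List $\Omega=\{0,\dots,h-1\}^2$ in lexicographic order as $\omega_1<\dots<\omega_p$, and expand
$$\Big(\sum_ix_iB_{\omega_i}\Big)^2=\sum_{\omega\in\Omega+\Omega}\pi_\omega(x)B_\omega.$$
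Lexicographic order is compatible with addition. So $\omega_j+\omega_k=2\omega_i$ with $j<k$ forces $j<i<k$. Hence

$$\pi_{2\omega_i}(x)=c_ix_i^2+\sum_{j<i<k}c_{ijk}\,x_jx_k,\qquad c_i>0. \tag{14}$$

Consider the linear space of pairs

$$T_1=\sum_ix_iB_{\omega_i},\quad T_2=\sum_{\omega\in\Omega+\Omega}y_\omega B_\omega,\qquad y_{2\omega_i}=x_{i+1}\ \ (i<p),\quad y_{2\omega_p}=0. \tag{15}$$

Set $x_1=t$. By the implicit function theorem, the equations $x_{i+1}=\pi_{2\omega_i}(x)$ for $i<p$ define an analytic curve $x(t)$ through zero.

We claim that $x_{i+1}(t)$ is a unit times $x_i(t)^2$, and use downward induction on $i$. By the induction hypothesis, which is vacuous for $i=p-1$, every $x_k$ with $k>i$ is divisible by $x_{i+1}$. Then (14) gives $x_{i+1}(1+O(t))=c_ix_i^2$, as claimed. In particular, $x_p^2$ vanishes to order exactly $\nu$.

Set $y_\omega=\pi_\omega(x(t))$ for $\omega\ne2\omega_p$. This gives a curve in the space (15) with $T_1'(0)=I$, $T_2'(0)=0$ and

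$$T_2-T_1^2=c\,t^\nu B_{2\omega_p}+O(t^{\nu+1}),\qquad c\ne0. \tag{16}$$

On the other hand, linear independence shows that every pair in (15) satisfies

$$T_2+s\,cB_{2\omega_p}=0\quad\Longrightarrow\quad s=0,\quad T_2=0,\quad T_1\in\mathbb RI. \tag{17}$$

**Step 2: row and column equations.** For a tuple of matrices, call a homogeneous linear equation a *row equation* if all entries in it have the same row index. Define *column equations* in the same way. We describe (15) by such equations, using five auxiliary matrices of size $4h$.

- Let $T_3$ hold the coefficient $x_i$ in position $(b,a)$, where $\omega_i=(a,b)$. Let $T_4$ hold $y_{(a,b)}$ in position $(b,a)$. Their other entries, and the entry $y_{2\omega_p}$, are set to zero. Each of these conditions involves a single entry.
- Impose $T_5=VT_3$ and $T_6=VT_4$, where $V_{ib}=2^{ib}$. These are column equations.
- Impose $(T_1)_{ij}=(T_5)_{i,j-i}$ and $(T_2)_{ij}=(T_6)_{i,j-i}$ for $j\ge i$, and let $T_1,T_2$ vanish below the diagonal. These are row equations. They give the two expansions in (15).
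- For $i<p$, write $\omega_i=(a,b)$ and $\omega_{i+1}=(a',b')$. Impose the row equation $(T_4)_{2b,2a}=(T_7)_{2b,a'}$ and the column equation $(T_7)_{2b,a'}=(T_3)_{b',a'}$. Set the other entries of $T_7$ to zero.

The positions $(2b,a')$ are distinct, because $a'=a$ for $b<h-1$ and $a'=a+1$ for $b=h-1$. So the last item says exactly that $y_{2\omega_i}=x_{i+1}$.

Let $\mathcal T$ be the space of tuples $(T_1,\dots,T_7)$ that satisfy all these equations. Projection onto $(T_1,T_2)$ is an isomorphism from $\mathcal T$ onto the space (15).

**Step 3: separating rows from columns.** We construct two spaces $\mathcal D,\mathcal E$ of matrices with zero diagonal, where $\mathcal D$ is defined by column equations and $\mathcal E$ by row equations. We also construct analytic curves $D(t)\in\mathcal D$ and $E(t)\in\mathcal E$ through zero, and a matrix $M_0$ with zero diagonal, such that

$$D'(0)\ne0,\qquad D(t)+E(t)+D(t)E(t)=t^\nu M_0+O(t^{\nu+1}), \tag{18}$$

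$$D\in\mathcal D,\ \ E\in\mathcal E,\ \ D+E+sM_0=0\quad\Longrightarrow\quad s=0,\ \ D\in\mathbb RD'(0). \tag{19}$$

Use $17\times17$ block matrices with blocks of size $4h$, indexed by $0,\dots,7,\ast,0',\dots,7'$. In both spaces, the only blocks allowed to be nonzero are
$$(j,j'),\ (0,j'),\ (j,0')\ \ \text{for }1\le j\le7,\qquad(0,\ast),\ (\ast,0'),\ (0,0').$$
The remaining conditions, for $1\le j\le7$, are as follows.

- In $\mathcal D$: $D_{0j'}=D_{jj'}$, $D_{\ast0'}=D_{10'}$, $D_{00'}=D_{20'}$, and the tuple $(D_{j0'})_{j=1}^7$ satisfies the column equations of $\mathcal T$.
- In $\mathcal E$: $E_{j0'}=E_{jj'}$, $E_{0\ast}=E_{01'}$, $E_{00'}=0$, and the tuple $(E_{0j'})_{j=1}^7$ satisfies the row equations of $\mathcal T$.

The pairs $(D,E)\in\mathcal D\times\mathcal E$ for which $D+E$ vanishes outside block $(0,0')$ correspond linearly and bijectively to the tuples in $\mathcal T$, through
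$$D_{jj'}=D_{0j'}=D_{j0'}=T_j,\qquad D_{0\ast}=D_{\ast0'}=T_1,\qquad D_{00'}=T_2.$$
For such a pair, block $(0,0')$ of $D+E$ is $T_2$. The only possibly nonzero block of $DE$ is also $(0,0')$, and it equals $D_{0\ast}E_{\ast0'}=-T_1^2$.

Let $M_0$ have $cB_{2\omega_p}$ in this block and zeros elsewhere. Then (16) and (17) give (18) and (19). The size is $68h$. Pad all matrices with zero rows and columns to reach size $r-2$.

**Step 4: zero sums.** Enlarge the spaces to size $r$ by taking all matrices
$$\hat D=\begin{pmatrix}0&-\mathbf 1^\top D&-\mathbf 1^\top u\\0&D&u\\0&0&0\end{pmatrix},\qquad\hat E=\begin{pmatrix}0&v^\top&-v^\top\mathbf 1\\0&E&-E\mathbf 1\\0&0&0\end{pmatrix},$$
with $D\in\mathcal D$, $E\in\mathcal E$ and arbitrary $u,v\in\mathbb R^{r-2}$. These spaces are still defined by column equations and by row equations, respectively. Each column of $\hat D$ and each row of $\hat E$ sums to zero.

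Along the curve, choose $u=(E+DE)\mathbf 1$ and $v^\top=\mathbf 1^\top(D+DE)$. With $\Xi=D+E+DE$, multiplication gives
$$\hat D+\hat E+\hat D\hat E=\begin{pmatrix}0&0&-\mathbf 1^\top\Xi\mathbf 1\\0&\Xi&0\\0&0&0\end{pmatrix}.$$
So (18) persists, and the new $M_0$ has zero diagonal and entries that sum to zero.

Property (19) also persists. The middle block gives $s=0$ and $D=-E=\lambda D'(0)$ for some $\lambda$. The last column then gives $u=E\mathbf 1=\lambda u'(0)$, since $E'(0)=-D'(0)$. We now drop the hats.

**Step 5: nonnegative factors.** Let $\mathcal D_l$ be the space of $l$-th columns of matrices in $\mathcal D$, so that $\mathcal D=\prod_l\mathcal D_l$. Every $w\in\mathcal D_l$ has $w_l=0$ and $\mathbf 1^\top w=0$. Choose vectors $z_{l,1},\dots,z_{l,r-1}$, not necessarily independent, that span $\mathcal D_l^\perp\cap e_l^\perp$ and have entries in $(-1,1)$.

Let $X^*$ have the rows
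$$(\mathbf 1-e_l\pm z_{l,i})^\top,\qquad1\le l\le r,\quad1\le i\le r-1,$$
followed by the $r$ rows of $I+\mathbf 1\mathbf 1^\top$. Build the columns of $Y^*$ from the rows of $\mathcal E$ in the same way, and put $A=X^*Y^*$.

Both factors are nonnegative and have rank $r$, and $n=m=2r^2-r$. Each displayed row has exactly one zero, in position $l$, and the other rows of $X^*$ have none. The same holds for the columns of $Y^*$. So $A$ is positive.

For $w\in\mathcal D_l$, we have $(\mathbf 1-e_l\pm z_{l,i})^\top(e_l+w)=0$. The analogous identity holds for $Y^*$. Hence $Q(t)=I+D(t)$ and $P(t)=I+E(t)$ satisfy (V1), by (18).

To check (V2), take any sparsity levels at which $Z^*$ is feasible. Let $(X^*D,EY^*)\in\mathcal K$ and $D+E+sM_0=0$. Write $D^\circ$ and $E^\circ$ for the off-diagonal parts, so that $D^\circ+E^\circ+sM_0=0$. Nonnegativity at the zeros of $X^*$ shows that the $l$-th column $w$ of $D^\circ$ satisfies

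$$\mathbf 1^\top w\ge|z_{l,i}^\top w|\qquad\text{for all }i. \tag{20}$$

The rows of $E^\circ$ satisfy the analogous inequalities. So all column sums of $D^\circ$ and all row sums of $E^\circ$ are nonnegative. Their total is $-s\,\mathbf 1^\top M_0\mathbf 1=0$, so they all vanish. By (20), $D^\circ\in\mathcal D$, and likewise $E^\circ\in\mathcal E$. Now (19) gives $s=0$ and $D^\circ\in\mathbb RQ'(0)$. This is (V2), and Lemma 6 completes the proof. ∎
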